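# UNIQUENESS, DIMENSION AND SHAPE OF OPTIMAL SETS IN SAMPLED STOCHASTIC LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

The optimal set of a convex piecewise linear stochastic program built from an independent sample of size $n$ is studied. It is assumed that the integrand has a square integrable Lipschitz constant, that its kinks have a continuous intensity at the true solution, that the expected objective has a positive definite Hessian there, and that the gradients at nearby points lie in the smallest closed coset carrying the gradient at the solution. The distribution of the dimension of the optimal set, and hence the probability of uniqueness, is shown to be asymptotically periodic in $n$ and is computed explicitly. Magnified $n$ times, the optimal set is close in total variation to a mixture of typical cells of Poisson hyperplane tessellations. Polyhedral constraints are treated without strict complementarity. Sufficient conditions are given for two-stage programs with fixed recourse.

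**1. Introduction.** Let $\xi_1,\xi_2,\dots$ be independent copies of a random scenario $\xi$, let $h(\cdot,\xi)$ be a maximum of finitely many affine functions on $\mathbb R^m$, and let $S$ be a polyhedron. We consider the program

$$(P_0)\qquad \text{minimize } f(x)=E[h(x,\xi)-h(0,\xi)]\quad\text{subject to } x\in S,$$

with optimal solution $x_0$, and its sample version

$$(\hat P_n)\qquad \text{minimize } \psi_n(x)=n^{-1}\sum_{i=1}^n h(x,\xi_i)\quad\text{subject to } x\in S,$$

with optimal set $\hat S_n$. The leading case is the two-stage program with fixed recourse, where $\xi=(b,A,q)$ and, in dual form,

$$h(x,\xi)=c\cdot x+\max_{\zeta\in\Xi(q)}\zeta\cdot(b-Ax),\qquad \Xi(q)=\{\zeta\in\mathbb R^s:W^T\zeta\le q\}.\tag{1.1}$$

Shapiro 1993, §4, introduces this class through the sample median, $h(x,\xi)=|x-\xi|$. He observes that the solution is then unique for odd $n$ and is in general an interval for even $n$. What becomes of this rule for the other programs of the class? How likely is the sample solution to be unique, and what does $\hat S_n$ look like when it is not?

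Under Assumptions A1–A4 of §2, and for $S=\mathbb R^m$, we prove that

$$\Pr\{\hat S_n\text{ is a point}\}=\sum_{L:\ \operatorname{per}(L)\mid n}(-1)^{\dim L}\,\omega(L)+o(1).\tag{1.2}$$

Here $L$ runs over the subspaces spanned by vectors of a discrete group attached to the program. The number $\operatorname{per}(L)$ is an arithmetic period, and $\omega(L)$ is an explicit ratio of determinants and volumes. We also find the asymptotic distribution of the whole polytope $\hat S_n$ on the scale $1/n$. There is an integer $n_*$ such that these limits depend on $n$ only through $\gcd(n,n_*)$, even for irrational data.

The median turns out to be a poor guide to the general case. Fit a line by least absolute deviations when the regressor is uniform on $\{-1,0,1\}$ and the errors are independent and normal. The fit is unique with limiting probability $1/3$ for odd $n$ and $2/3$ for even $n$.

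The first order theory (King and Rockafellar 1993, Shapiro 1993, Brunel 2025) and its Bahadur-type refinements (Niemiro 1992) have remainders larger than the diameter of $\hat S_n$, so they do not distinguish its points. Uniqueness criteria are known for a given linear program (Mangasarian 1979), for a given regression sample (Koenker and Bassett 1978), and for $(P_0)$ (Schultz 1994). With finitely many scenarios, $\hat S_n$ is eventually a face of the true optimal set (Shapiro and Homem-de-Mello 2000). Klatt, Munk and Zemel 2022 and Liu, Bunea and Niles-Weed 2023 study linear programs of fixed size with estimated data. In these last three papers the true objective is piecewise linear, whereas ours is curved.

Our method is closest to that of Bassett and Koenker 1978, who summed over the possible optimal bases and applied a local limit theorem. Knight 2008 studied the limiting distribution of the covariates in the optimal basis of quantile regression. Portnoy 2012 obtained accurate density approximations under a Cramér-type condition which excludes lattice designs. Wang, Díaz and Jiang 2026 count sharp local minima in a nonconvex, nonlattice problem in a related way. The summation over bases, and the squared determinants it produces, come from this line of work. What we add is the asymptotic probability that the optimality conditions hold on their boundary, which is the event responsible for nonuniqueness. We know of no earlier formula of the type (1.2), or limit law for $\hat S_n$, beyond cases that reduce to sample quantiles.

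The unconstrained case is treated in §2 and polyhedral constraints in §3. In §4 we verify the assumptions for (1.1) and work out examples.

We write $B(x,r)$ for an open ball and $P_L$ for the orthogonal projection onto $L$. A tuple $\mathbf a=(a_1,\dots,a_l)$ of vectors is identified with the matrix having these columns, and $[\mathbf a]=\det(\mathbf a^T\mathbf a)^{1/2}$. The determinant of a quadratic form $H$ restricted to a subspace $M$ is $\det(H|M)$. Empty determinants equal one. The space $\mathbb R^m$ is ordered lexicographically, and for $w\neq0$ the positive one of $\pm w$ is denoted by $w^\uparrow$.

**2. The optimal set in the unconstrained case.** Let $S=\mathbb R^m$, and place the origin at $x_0$.

ASSUMPTION A1. *The function $h(\cdot,\xi)$ has a Lipschitz constant $K(\xi)\ge1$ with $EK^2<\infty$.*

Call a scenario *flat* on a ball if $h(\cdot,\xi)$ is affine there. Call it *simple* on the ball if it is not flat and, on that ball,

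$$h(x,\xi)=\text{const}+g\cdot x+(a\cdot x-t)^+,\qquad a=a^\uparrow .$$

The *mark* $(g,a,t)$ is then unique, and we call $a$ the *jump*. Let $\mu_{x,r}$ be the distribution of the mark, restricted to the event that $\xi$ is simple on $B(x,r)$.

ASSUMPTION A2. *There is a measure $\nu$ on the pairs $(g,a)$, $a\ne0$, with $\int(\|a\|+\|a\|^2)\,d\nu<\infty$, such that as $x\to0$ and $r\downarrow0$,*

$$E[K;\ \xi\text{ is neither flat nor simple on }B(x,r)]=o(r),$$

$$\int(1+\|a\|)\,d|\mu_{x,r}-\nu_{x,r}|=o(r),$$

*where $\nu_{x,r}=1\{|t-a\cdot x|<r\|a\|\}\,\nu(dg,da)\,dt$.*

In particular, a scenario fails to be flat on $B(x,r)$ with probability $O(r)$. Hence $\nabla h(x,\xi)$ exists almost surely for each $x$ near zero, and its mean is $\nabla f(x)$. A scenario which is simple on $B(0,2\|x\|)$ contributes $a(1\{t<a\cdot x\}-1\{t<0\})$ to $\nabla h(x,\xi)-\nabla h(0,\xi)$. Integration gives

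$$\nabla f(x)=\nabla f(0)+Hx+o(\|x\|),\qquad H=\int aa^T\,d\nu.\tag{2.1}$$

In this section $\nabla f(0)=0$.

ASSUMPTION A3. *The matrix $H$ is positive definite.*

Let $\gamma+G$ be the smallest coset of a closed subgroup $G\subset\mathbb R^m$ that contains $\nabla h(0,\xi)$ almost surely.

ASSUMPTION A4. *For each $x$ near zero, $\nabla h(x,\xi)\in\gamma+G$ almost surely.*

Applying A4 at the rational points and then using A2, we see that $g\in\gamma+G$ and $a\in G$ for $\nu$-almost all $(g,a)$. By A3 the group $G$ spans $\mathbb R^m$. It is therefore a nonsingular linear image of $\mathbb Z^p\times\mathbb R^{m-p}$ for some $p$, and the covariance matrix $\Sigma$ of $\nabla h(0,\xi)$ is nonsingular. Let $\theta$ be the Haar measure of $G$, regarded as a measure on $\mathbb R^m$ and normalized to have mean density one.

Consider the discrete group

$$\Lambda=\{w\in\mathbb R^m:\ w\cdot g\in\mathbb Z\text{ for all }g\in G\}.$$

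It consists of the vectors $w$ for which $w\cdot\nabla h(0,\xi)$ is nonrandom modulo one. Call a subspace $L$ *rational* if it is spanned by $\Lambda\cap L$. For such $L$, let $v(L)$ be the covolume of $\Lambda\cap L$ in $L$, and put

$$\operatorname{per}(L)=\min\{n\ge1:\ n\,w\cdot\gamma\in\mathbb Z\text{ for all }w\in\Lambda\cap L\}.$$

The period may be infinite, in which case it divides no $n$. The numbers $w\cdot\gamma$, $w\in\Lambda$, form a finitely generated subgroup of $\mathbb R/\mathbb Z$. Its torsion subgroup has finite order, which we denote by $n_*$. Every finite period divides $n_*$.

For a rational subspace $L$ of dimension $k$, define

$$H_L=\int_{a\perp L}aa^T\,d\nu,\qquad \beta(L)=\frac1{k!}\int[P_L\mathbf a]\,d\nu^k,\qquad \omega(L)=\frac{\det(H_L|L^\perp)\,\beta(L)}{v(L)\det H},\tag{2.2}$$

so that $\omega(\{0\})=1$. Define also

$$p_n(L)=\frac{\beta(L)}{(m-k)!\,\det H}\int_{a_1,\dots,a_{m-k}\perp L}[\mathbf a]\;\theta\big(n\gamma+\mathbf a(0,1)^{m-k}\big)\,d\nu^{m-k}.\tag{2.3}$$

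For $k=m$ the integral means $\theta(\{n\gamma\})$.

To describe the shapes, let $\Pi$ be a Poisson process of marks with intensity $\nu\otimes dt$. Its hyperplanes $\{z:a\cdot z=t\}$ tessellate $\mathbb R^m$. Let $\mathcal Z$ be the closed cell containing zero, which is almost surely bounded by A3. Given $L$, draw $(a_1,\dots,a_k)$ independently of $\Pi$ from the distribution $[P_L\mathbf a]\,\nu^k/(k!\,\beta(L))$. Let $w_1,\dots,w_k$ be the basis of $L$ with $a_i\cdot w_j=\delta_{ij}$, and let $\mathcal C_L$ be the distribution of

$$\mathcal Z\cap\operatorname{cone}\{w_1^\uparrow,\dots,w_k^\uparrow\}.$$

This is the standard construction of the *typical cell* of the tessellation induced in $L$, with its lowest vertex at the origin (cf. Schneider and Weil 2008, §10.4).

When $\hat S_n$ is a nonempty polytope, let $\hat x_n$ be its least point and put

$$d_n=\dim\hat S_n,\qquad U_n=n^{1/2}(\hat x_n-x_0),\qquad T_n=n(\hat S_n-\hat x_n).$$

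Otherwise give these variables arbitrary fixed values.

THEOREM 2.1. *Let $S=\mathbb R^m$ and let Assumptions* A1–A4 *hold. Then $\hat S_n$ is a nonempty polytope with probability tending to one, and the following statements are true.*

(i) *The weights $\omega(L)$ are summable, and for every real $z$,*

$$E(1+z)^{d_n}=\sum_{L\text{ rational},\ \operatorname{per}(L)\mid n}\omega(L)\,z^{\dim L}+o(1).\tag{2.4}$$

*In particular, $z=-1$ gives* (1.2).

(ii) *The numbers $p_n(L)$ form a probability distribution on the rational subspaces, and depend on $n$ only through $\gcd(n,n_*)$. The total variation distance between the distribution of $(U_n,T_n)$ and*

$$N(0,H^{-1}\Sigma H^{-1})\otimes\sum_Lp_n(L)\,\mathcal C_L$$

*tends to zero.*

The proof uses three lemmas. The first extends the familiar count of lattice points in a half-open parallelepiped.

LEMMA 2.1. *Let $a_1,\dots,a_l\in G$ be linearly independent, $0\le l\le m$, and let $L$ be the orthogonal complement of their span. If $L$ is rational and $w\cdot z\in\mathbb Z$ for all $w\in\Lambda\cap L$, then*

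$$\theta\big(z+\mathbf a[0,1)^l\big)=[\mathbf a]/v(L).$$

*In every other case the left side is zero.*

PROOF. If $L^\perp$ does not contain the connected component of zero in $G$, then $L$ is not rational and every translate of $L^\perp$ is $\theta$-null. Suppose that it does contain this component. In coordinates where $\Lambda=\mathbb Z^p\times\{0\}$, the space $L$ is then a subspace of $\mathbb R^p\times\{0\}$ defined by equations with integer coefficients. So $L$ is rational.

The vectors of $L$ having integer scalar products with all of $P_LG$ are those of $\Lambda\cap L$. Hence $P_LG$ is the lattice in $L$ dual to $\Lambda\cap L$, and its covolume is $1/v(L)$. The measure $\theta$ is carried by the affine spaces $z+L^\perp$ with $P_Lz\in P_LG$. It has the same mean density on each of them, and by our normalization this density is $1/v(L)$. On each of them $\theta$ is invariant under the lattice generated by $\mathbf a$, for which $z+\mathbf a[0,1)^l$ is a fundamental domain. The formula follows. □

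For use in §3 we carry along a centered, square integrable vector $y(\xi)$. Put $Y_n=n^{-1/2}\sum_{i\le n}y(\xi_i)$. Let $(Z,Y)$ be centered normal with the covariance matrix of $(\nabla h(0,\xi),y(\xi))$, and let $\phi$ be the density of $Z$. The next lemma is a triangular array form of the local limit theorem of Stone 1967, proved by the method of Breiman 1968, Chapter 10.

LEMMA 2.2. *Fix $u\in\mathbb R^m$ and $\rho>0$, and let $n-N$ be a fixed integer. Let $\xi_1',\dots,\xi_N'$ be independent scenarios conditioned to be flat on $B(n^{-1/2}u,\rho/n)$, and put*

$$V_n=\sum_i\nabla h(n^{-1/2}u,\xi_i'),\qquad \tilde Y_n=n^{-1/2}\sum_iy(\xi_i').$$

*For every bounded convex Borel set $D$ and every bounded continuous $F\ge0$,*

$$n^{m/2}E[F(\tilde Y_n);V_n\in D]=\theta(D-N\gamma)\,\phi(Hu)\,E[F(Y)\mid Z=-Hu]+o(1).$$

PROOF. The pair $(\nabla h(n^{-1/2}u,\xi_1'),y(\xi_1'))$ converges in distribution to $(\nabla h(0,\xi),y(\xi))$ and has uniformly integrable squared norm. Let $\varphi_n$ be its characteristic function. The conditioning removes an event of probability $O(1/n)$, so by the Cauchy–Schwarz inequality it changes the means by $o(n^{-1/2})$. By (2.1) and the Central Limit Theorem, $(n^{-1/2}V_n,\tilde Y_n)$ converges in distribution to $(Z+Hu,Y)$.

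After a linear transformation of $V_n$ we may take $G=\mathbb Z^p\times\mathbb R^{m-p}$. Put $\Theta=[-\pi,\pi]^p\times\mathbb R^{m-p}$, and choose a bounded sequence $z_n\in N\gamma+G$. By A4, $V_n-z_n\in G$. Let $\chi$ be a continuous integrable function on $G$ whose Fourier transform $\hat\chi$ has compact support in $\Theta$. Then

$$n^{m/2}E\big[\chi(V_n-z_n)e^{i\tau\cdot\tilde Y_n}\big]=\frac{n^{m/2}}{(2\pi)^m}\int_\Theta\hat\chi(\sigma)e^{-i\sigma\cdot z_n}\varphi_n(\sigma,n^{-1/2}\tau)^N\,d\sigma.$$

By the minimality of $G$, the characteristic function of $\nabla h(0,\xi)$ has modulus less than one on $\Theta\setminus\{0\}$. The region $\|\sigma\|\ge\epsilon$ therefore contributes an exponentially small amount. For small $\epsilon$ and $\|\sigma\|<\epsilon$, a second order expansion of $|\varphi_n|^2$, uniform in large $n$, gives

$$|\varphi_n(\sigma,n^{-1/2}\tau)|\le\exp(-c_1\|\sigma\|^2+c_2/n),\qquad c_1>0.$$

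After rescaling $\sigma$ by $n^{1/2}$, dominated convergence gives the limit

$$\Big(\int\chi\,d\theta\Big)\,\phi(Hu)\,E[e^{i\tau\cdot Y}\mid Z=-Hu].$$

There is a strictly positive function $\chi_0$ of the stated kind. One may take a product of factors $2^{-|j|}$ in the integer coordinates and sums of two suitably shifted Fejér kernels in the others. Apply the preceding limit to the products of $\chi_0$ with all characters, and use Lévy's continuity theorem. It follows that the measures $n^{m/2}E[F(\tilde Y_n);V_n-z_n\in\cdot\,]$ converge vaguely on $G$ to the asserted multiple of $\theta$.

A bounded set meets finitely many sheets $\{j\}\times\mathbb R^{m-p}$. On each sheet, approximation by small cubes shows that the convergence is uniform over the convex subsets of a bounded set. We may therefore evaluate the measures at $D-z_n$. □

We now construct a random polytope $T_n^*$, independent of $(Z,Y)$. First draw $\mathbf a=(a_1,\dots,a_m)$ from

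$$\frac{(\det\mathbf a)^2}{m!\,\det H}\,d\nu^m,\tag{2.5}$$

which is a probability measure by the Cauchy–Binet formula. Then draw $J\subset\{1,\dots,m\}$ with probability

$$\pi_n(J\mid\mathbf a)=\frac1{|\det\mathbf a|}\,\theta\Big(n\gamma+\sum_{j\notin J}(0,1)a_j\Big).\tag{2.6}$$

These numbers sum to one by Lemma 2.1 with $l=m$. With $w_1,\dots,w_m$ the basis dual to $\mathbf a$, and $\mathcal Z$ independent of $(\mathbf a,J)$, put

$$T_n^*=\mathcal Z\cap\operatorname{cone}\{w_j^\uparrow:j\in J\}.$$

LEMMA 2.3. *The set $\hat S_n$ is a nonempty polytope with probability tending to one. If the $F_n$ are measurable and $F$ is Lipschitz, all with values in $[0,1]$, then*

$$E[F_n(U_n,T_n)F(Y_n)]-E[F_n(-H^{-1}Z,T_n^*)F(Y)]\to0.\tag{2.7}$$

PROOF. It suffices to show that the lower limit in (2.7) is nonnegative. The opposite inequality then follows on replacing $F_n$ by $1-F_n$, because $EF(Y_n)\to EF(Y)$.

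*Step 1: an event on which $\hat S_n$ is known.* Fix $R,\rho,\ell_0>0$, and take $n$ so large that $\rho/n<Rn^{-1/2}$. Let $\mathcal E_n$ be the event that the following three conditions hold.

(a) The scenarios $\xi_1,\dots,\xi_m$ are simple on $B(0,2Rn^{-1/2})$, with marks $(g_j,a_j,t_j)$ and nonsingular $\mathbf a$. The solution $x=n^{-1/2}u$ of the equations $a_j\cdot x=t_j$ satisfies $\|u\|<R$.

(b) Among the other scenarios, the number $\ell$ of those not flat on $B(x,\rho/n)$ is at most $\ell_0$, and they are all simple there. Their rescaled marks $(g,a,n(t-a\cdot x))$ form a configuration $\Pi_n$ whose hyperplanes miss zero. The closed cell $\mathcal Z(\Pi_n)$ containing zero lies in $B(0,\rho)$.

(c) The vector $\lambda$ defined by

$$\mathbf a\lambda=-\sum_{j\le m}g_j-\sum_{i>m}\nabla h(x,\xi_i)$$

lies in $I_1\times\dots\times I_m$. Here $I_j=(0,1]$ if $w_j=w_j^\uparrow$, and $I_j=[0,1)$ otherwise.

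On $\mathcal E_n$ we have, for $\|z\|<\rho$,

$$n^2[\psi_n(x+z/n)-\psi_n(x)]=\sum_{j\le m}\big[(a_j\cdot z)^+-\lambda_j\,a_j\cdot z\big]+\sum|a\cdot z-t|,$$

where the last sum is over the hyperplanes of $\Pi_n$ separating $z$ from zero. All terms are nonnegative. Put $J=\{j:\lambda_j\in\{0,1\}\}$. By the choice of the $I_j$, the first sum vanishes exactly on $\operatorname{cone}\{w_j^\uparrow:j\in J\}$. The second vanishes exactly on $\mathcal Z(\Pi_n)$. By convexity,

$$\hat x_n=x,\qquad T_n=\mathcal Z(\Pi_n)\cap\operatorname{cone}\{w_j^\uparrow:j\in J\}.\tag{2.8}$$

Moreover, $\xi_1,\dots,\xi_m$ are exactly the scenarios that are nondifferentiable at $\hat x_n$. The $\binom nm$ versions of $\mathcal E_n$ corresponding to different sets of $m$ indices are therefore disjoint.

Let $\tilde Y_n$ be $Y_n$ with the $m+\ell$ special scenarios omitted. Since $\max_{i\le n}\|y(\xi_i)\|=o_p(n^{1/2})$, disjointness gives

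$$E[F_n(U_n,T_n)F(Y_n)]\ge\binom nmE[F_n(U_n,T_n)F(\tilde Y_n);\mathcal E_n]-o(1).\tag{2.9}$$

*Step 2: the special scenarios.* Apply A2 to $B(0,2Rn^{-1/2})$ and substitute $n^{1/2}t_j=a_j\cdot u$. This shows that $n^{m/2}$ times the distribution of $(\mathbf g,\mathbf a,u)$, restricted to (a), converges in total variation to the finite measure

$$|\det\mathbf a|\,1\{\|u\|<R\}\,d\nu^m\,du.\tag{2.10}$$

Next apply A2 to $B(x,\rho/n)$. With probability tending to one, each of the other scenarios is flat or simple there. By the Poisson approximation to the binomial distribution, $\Pi_n$ converges in total variation to the restriction of $\Pi$ to $\{|t|<\rho\|a\|\}$. Both statements hold uniformly for $\|u\|<R$.

Let $\mathsf M_n$ be $n^{m/2}$ times the distribution of $(\mathbf g,\mathbf a,u,\Pi_n)$, restricted to (a) and (b). Then $\mathsf M_n\to\mathsf M$ in total variation, where $\mathsf M$ is the product of (2.10) and the above Poisson distribution restricted to (b).

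*Step 3: the other scenarios.* Given $(\mathbf g,\mathbf a,u,\Pi_n)$, the remaining $N=n-m-\ell$ scenarios are those of Lemma 2.2. For $\mathsf M$-almost all values of the conditioning variables, the event that (c) holds with a prescribed $J$ has the form

$$V_n\in-z_J-\sum_{j\notin J}(0,1)a_j,$$

where $z_J$ is a fixed element of $(m+\ell)\gamma+G$. Recall that $\theta$ is symmetric and $G$-invariant.

Let $\Psi_n$ be $n^{m/2}$ times the conditional expectation of $F_n(U_n,T_n)F(\tilde Y_n)1\{\text{(c)}\}$. By Lemma 2.2, $\Psi_n-\Psi_n^*\to0$ almost everywhere for $\mathsf M$, where

$$\Psi_n^*=|\det\mathbf a|\,\phi(Hu)\,E[F(Y)\mid Z=-Hu]\sum_J\pi_n(J\mid\mathbf a)\,F_n(u,T^J)$$

and $T^J$ is the polytope in (2.8). For every constant $k$,

$$\int\Psi_n\,d\mathsf M_n\ge\int\min(\Psi_n,k)\,d\mathsf M-o(1)=\int\min(\Psi_n^*,k)\,d\mathsf M-o(1).$$

The functions $\Psi_n^*$ are dominated by the $\mathsf M$-integrable function $|\det\mathbf a|\,\phi(Hu)$, so we may let $k\to\infty$. Since $n^{-m}\binom nm\to1/m!$, the right side of (2.9) is at least

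$$\frac1{m!}\int\Psi_n^*\,d\mathsf M-o(1).$$

The density of $-H^{-1}Z$ is $\phi(Hu)\det H$. In view of (2.5), the last integral divided by $m!$ is the second expectation in (2.7), restricted to the event that $\|H^{-1}Z\|<R$, that $\mathcal Z\subset B(0,\rho)$, and that at most $\ell_0$ hyperplanes of $\Pi$ meet this ball. The probability of this event does not depend on $n$ and can be made arbitrarily close to one. This proves (2.7).

With $F_n=F=1$, the same bound shows that the disjoint events of Step 1 have total probability arbitrarily close to one. This proves the first assertion. □

PROOF OF THEOREM 2.1. By Lemma 2.3 with $F=1$, it remains to compute the distribution of $T_n^*$. By symmetry we may replace the event $|J|=k$ by $J=\{1,\dots,k\}$ and multiply by $\binom mk$. Write $\mathbf a=(\mathbf a',\mathbf a'')$, where $\mathbf a'$ has $k$ columns, and let $L$ be the orthogonal complement of the columns of $\mathbf a''$. Then $T_n^*$ spans $L$, and

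$$|\det\mathbf a|=[P_L\mathbf a']\,[\mathbf a''].$$

The product of (2.5), (2.6) and $\binom mk$ therefore factors as

$$\frac{[\mathbf a'']\,\theta\big(n\gamma+\mathbf a''(0,1)^{m-k}\big)\,d\nu^{m-k}}{(m-k)!\,\det H}\cdot\frac{[P_L\mathbf a']\,d\nu^k}{k!}.\tag{2.11}$$

By Lemma 2.1 only rational $L$ contribute, and there are countably many of them. For a given $L$, the second factor has mass $\beta(L)$ and is proportional to the distribution used to define $\mathcal C_L$. Hence $T_n^*$ has distribution $\sum_Lp_n(L)\mathcal C_L$.

To compute $E\binom{|J|}k$, replace $J=\{1,\dots,k\}$ by $J\supset\{1,\dots,k\}$. This changes $(0,1)^{m-k}$ in (2.11) to $[0,1)^{m-k}$. By Lemma 2.1, the $\theta$-factor becomes $[\mathbf a'']/v(L)$ if $L$ is rational and $\operatorname{per}(L)\mid n$, and zero otherwise. The Cauchy–Binet formula in $L^\perp$ now gives

$$E\binom{|J|}k=\sum_{\dim L=k,\ \operatorname{per}(L)\mid n}\omega(L).\tag{2.12}$$

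The same computation with $n\gamma$ replaced by zero shows that the weights of all rational subspaces of dimension $k$ sum to at most $\binom mk$. Multiplying (2.12) by $z^k$ and summing proves (i).

Finally, Lemma 2.1 shows that each sum $\sum_{J'\supset J}\pi_n(J'\mid\mathbf a)$ depends on $n$ only through $\gcd(n,n_*)$. By inclusion and exclusion the same is true of $\pi_n(J\mid\mathbf a)$, and hence of $p_n$. This completes the proof of (ii). □

The two behaviors of the median can now be characterized in any dimension.

COROLLARY 2.1. *Under the assumptions of Theorem* 2.1, *let $n\to\infty$ with $\gcd(n,n_*)=e$ fixed.*

(i) *The solution is unique with probability tending to one if and only if no rational line $L$ satisfies both $\operatorname{per}(L)\mid e$ and $\det(H_L|L^\perp)>0$.*

(ii) *The set $\hat S_n$ has full dimension with probability tending to one if and only if $G$ is a lattice, $e\gamma\in G$, and $\nu^m$-almost every nonsingular $\mathbf a$ is a basis of this lattice.*

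(iii) *The limit of $Ed_n$ is smallest for $e=1$ and largest for $e=n_*$.*

PROOF. Statements (i) and (iii) follow from (2.12) with $k=1$, since $\beta(L)>0$ by A3. By (2.6), full dimension has limiting probability zero unless $G$ is a lattice containing $e\gamma$. In that case the limit is the mean of $\operatorname{covol}(G)/|\det\mathbf a|$ under (2.5). This ratio is the reciprocal of the index in $G$ of the lattice generated by $\mathbf a$, which proves (ii). □

**3. Polyhedral constraints.** Now let $S$ be a polyhedron, again with $x_0=0$. The gradient $\nabla f(0)$ need not vanish. Let $T_S$ be the tangent cone to $S$ at zero, and let $C=\{u\in T_S:\nabla f(0)\cdot u=0\}$ be the critical cone. We weaken A3 as follows.

ASSUMPTION A\*3. *The matrix $H$ is positive definite on the span of $C$.*

Let $\Phi$ be a face of $C$, with span $M$. Zero minimizes $f$ over $M$, and the restriction of $h$ to $M$ inherits the assumptions of §2 from A1, A2, A\*3 and A4.

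To check A2, take $x\in M$. A scenario which is simple on $B(x,r)$ is flat on $M\cap B(x,r)$ unless $|t-a\cdot x|<r\|P_Ma\|$. In that case it is simple there, with mark $(P_Mg,P_Ma,t)$ or $(P_M(g+a),-P_Ma,-t)$. Scenarios that are neither flat nor simple on $B(x,r)$ contribute $o(r)$ to both conditions of A2.

The group of the restricted program is the closure of $P_MG$, so A4 is inherited and $\Lambda$ is replaced by $\Lambda\cap M$. For rational $L\subset M$ the period is unchanged, and the weight becomes

$$\omega_M(L)=\frac{\det(H_L|M\cap L^\perp)\,\beta(L)}{v(L)\,\det(H|M)}.$$

We mark the other objects of the restricted program with a superscript $M$. Let $Z\sim N(0,\Sigma)$, and let $U$ minimize $Z\cdot u+\frac12u\cdot Hu$ over $C$. This is the usual first order limit of the sample solutions.

THEOREM 3.1. *Let $S$ be a polyhedron and let Assumptions* A1, A2, A\*3 *and* A4 *hold. Then $\hat S_n$ is a nonempty polytope with probability tending to one. Given $U$ in the relative interior of a face $\Phi$ with span $M$, let $\tilde T_n$ have distribution $\sum_Lp_n^M(L)\mathcal C_L$. The total variation distance between the distributions of $(U_n,T_n)$ and $(U,\tilde T_n)$ tends to zero. In particular,*

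$$E(1+z)^{d_n}=\sum_\Phi\Pr\{U\in\operatorname{ri}\Phi\}\sum_{\substack{L\subset\operatorname{span}\Phi\text{ rational}\\ \operatorname{per}(L)\mid n}}\omega_{\operatorname{span}\Phi}(L)\,z^{\dim L}+o(1).$$

*These limits depend on $n$ only through $\gcd(n,n_*)$, with $n_*$ computed from $\Lambda\cap\operatorname{span}C$.*

PROOF. Put $Z_n=n^{1/2}(\nabla\psi_n(0)-\nabla f(0))$, and consider the convex function

$$R_n(u)=n[\psi_n(n^{-1/2}u)-\psi_n(0)]-n^{1/2}\nabla\psi_n(0)\cdot u.$$

For fixed $u\neq0$ its mean tends to $\frac12u\cdot Hu$ by (2.1). Its variance is at most

$$4\|u\|^2E\big[K^2;\ \xi\text{ is not flat on }B(0,2n^{-1/2}\|u\|)\big]\to0.$$

Apply Theorems 10.8 and 24.5 of Rockafellar 1970, on convergence of convex functions and of their subdifferentials, along almost surely convergent subsequences. It follows that, uniformly for bounded $u$, every $\eta\in\partial\psi_n(n^{-1/2}u)$ satisfies

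$$\eta=\nabla f(0)+n^{-1/2}\big(Z_n+Hu+o_p(1)\big).\tag{3.1}$$

Let $\mathcal D$ be a finite set generating the cone $T_S$. For a face $\Phi$ with span $M$, let $u_M(z)$ minimize $z\cdot u+\frac12u\cdot Hu$ over $M$. Define $O_\Phi$ as the set of $z$ such that

$$u_M(z)\in\operatorname{ri}\Phi,\qquad (z+Hu_M(z))\cdot d>0\quad\text{for all }d\in\mathcal D\cap(C\setminus\Phi).$$

These sets are open. They are disjoint, because $u_M(z)$ is the minimizer over $C$ when $z\in O_\Phi$.

Every $z$ satisfies the corresponding weak inequalities for some $\Phi$. Each linear form $z\mapsto(z+Hu_M(z))\cdot d$ above is nonzero, since $d\notin M$, and depends only on the projection of $z$ onto $\operatorname{span}C$. That projection of $Z$ is nondegenerate. Hence the events $\{Z\in O_\Phi\}$ have total probability one, and the boundary of each $O_\Phi$ has probability zero.

Fix $\Phi$, and apply Lemma 2.3 to the restricted program with $y(\xi)=\nabla h(0,\xi)-\nabla f(0)$. (For $M=\{0\}$ its conclusion is trivial.) It gives $U_n^M=u_M(Z_n)+o_p(1)$ and $\operatorname{diam}\hat S_n^M=O_p(1/n)$.

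At $\hat x_n^M$ there is a subgradient $\eta$ of $\psi_n$ orthogonal to $M$. Recall that $\nabla f(0)\cdot d>0$ for $d\in\mathcal D\setminus C$. By (3.1), on $\{Z_n\in O_\Phi\}$ and outside an event of vanishing probability, we have $\hat S_n^M\subset S$ and $\eta\cdot d>0$ for all $d\in\mathcal D\setminus\Phi$. For $x\in S$ we then have

$$\psi_n(x)\ge\psi_n(\hat x_n^M)+\eta\cdot x,$$

where $\eta\cdot x>0$ unless $x\in\Phi$. Thus $\hat S_n=\hat S_n^M$.

By approximation, (2.7) for the restricted program remains valid with $F$ the indicator of $O_\Phi$. Summing over the faces and using Theorem 2.1 completes the proof. □

**4. Programs with recourse and examples.** We return to (1.1), with a general $x_0$. For an edge $[\zeta,\zeta']$ of the polytope $\Xi(q)$, call its normal cone $N(\zeta,\zeta')$ a *wall*. Let $\sigma$ denote Lebesgue measure on the hyperplane spanned by the wall. For $s=1$ this is the unit mass at zero.

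PROPOSITION 4.1. *Suppose that $\Xi(q)$ is almost surely nonempty and contained in a fixed ball, and that $E\|A\|^2<\infty$. Suppose that, given $(A,q)$, the vector $b$ has a continuous density satisfying*

$$0<p(b\mid A,q)\le c_0\big(1+\|b-b_0(A,q)\|\big)^{-s}$$

*for a constant $c_0$ and some center $b_0(A,q)$. Then* A1, A2 *and* A4 *hold, with*

$$\int F\,d\nu=E\sum_{[\zeta,\zeta']}\frac{F\big(c-A^T\zeta,\ A^T(\zeta-\zeta')\big)}{\|\zeta-\zeta'\|}\int_{N(\zeta,\zeta')}p(Ax_0+z\mid A,q)\,d\sigma(z).\tag{4.1}$$

*The sum is over the edges with $A^T(\zeta-\zeta')\neq0$, oriented so that this vector is positive. Moreover, $u\cdot Hu=0$ if and only if $Au$ is almost surely orthogonal to all edges of $\Xi(q)$.*

PROOF. Replacing $b$ by $b-Ax_0$, we may take $x_0=0$. Assumption A1 holds with $K$ a multiple of $1+\|A\|$.

If the scenario is not flat on $B(x,r)$, then $b-AB(x,r)$ meets a wall. This confines $b$ to a slab of width at most $2r\|A\|$. The number of walls is bounded in terms of $W$, and the integrals of $p$ over hyperplanes are uniformly bounded. So, given $(A,q)$, both the probability of not being flat and the mass of $\nu_{x,r}$ are at most a constant times $r\|A\|$. This gives the integrability required of $\nu$. By dominated convergence, it also reduces A2 to the case of fixed $(A,q)$.

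Fix an edge and put $a=A^T(\zeta-\zeta')$. If $a=0$, its wall is met with probability zero. Otherwise write

$$b=z+t\,\frac{\zeta-\zeta'}{\|\zeta-\zeta'\|^2},\qquad z\perp\zeta-\zeta',\qquad db=\frac{d\sigma(z)\,dt}{\|\zeta-\zeta'\|}.$$

The wall can be met only if $t=a\cdot x+r\tau$ with $|\tau|<\|a\|$. Fix $(z,\tau)$ and let $(x,r)\to(0,0)$. If $z$ is outside the wall, then the wall is eventually missed. If $z$ is in its relative interior, then eventually this wall and no other is met, and the scenario is simple with mark $(c-A^T\zeta,a,t)$. The relative boundary of the wall is $\sigma$-null. Continuity of $p$ and dominated convergence in $(z,\tau)$ now give both conditions of A2, with $\nu$ as in (4.1).

Given $(A,q)$, the gradient $\nabla h(x,\xi)$ takes the values $c-A^T\zeta$, where $\zeta$ runs over the vertices of $\Xi(q)$. Each has positive probability, whatever $x$ is. This proves A4. The last assertion holds because all wall integrals in (4.1) are positive. □

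In this setting $\gamma+G$ is the smallest closed coset that almost surely contains all the vectors $c-A^T\zeta$. The periods are thus determined by $c$, $W$ and the distribution of $(A,q)$. The density of $b$ affects only the weights.

Suppose in addition that $c,A,q,W$ are nonrandom and rational, that $S=\mathbb R^m$, and that A3 holds. Then $\mathbb R^m$ is a rational subspace with finite period and positive weight. Along the multiples of $n_*$, the optimal set therefore has full dimension with positive limiting probability, however smooth the density of $b$ may be.

In the following examples $S=\mathbb R^m$ and the density of $b$ is as in Proposition 4.1. The weights (2.2) do not change when $\nu$ is multiplied by a constant.

*One variable.* If $G=\delta\mathbb Z$, then (2.4) gives

$$\Pr\{\hat S_n\text{ is not a point}\}=1\{n\gamma\in\delta\mathbb Z\}\,\frac{\delta\int|a|\,d\nu}{\int a^2\,d\nu}+o(1).$$

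For the median, $\gamma=1$ and $a=\delta=2$, and we recover the classical rule. For $h=|b_1-x|+|b_2-2x|$, with $b_1,b_2$ independent standard normal, the jumps $2$ and $4$ have equal masses. The limiting probability of uniqueness is then $1$ for odd $n$ and $2/5$ for even $n$.

*A regression line.* Let $h=|b-x_1-zx_2|$, where $z$ is uniform on $\{-1,0,1\}$ and $b$ is an affine function of $z$ plus an independent error. The gradients are $\pm(1,z)$, so

$$G=2\mathbb Z\times\mathbb Z,\qquad\gamma=(1,0),\qquad\Lambda=\tfrac12\mathbb Z\times\mathbb Z.$$

The three jumps $2(1,z)$ have equal masses, which we take to be one. Then $\det H=96$.

The lines of positive weight are generated by $(0,1)$, $(1,1)$ and $(1,-1)$. They have period one and weights $16/96$, $24/96$ and $24/96$. The plane has period two, $\beta=16$ and $v=1/2$, so its weight is $1/3$. Hence $E(1+t)^{d_n}$ tends to $1+\frac23t$ for odd $n$ and to $1+\frac23t+\frac13t^2$ for even $n$. The limiting probabilities are:

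| | point | segment | polygon |
|---|---|---|---|
| $n$ odd | $1/3$ | $2/3$ | $0$ |
| $n$ even | $2/3$ | $0$ | $1/3$ |

Thus sample sizes prime to $n_*$ minimize the limiting mean dimension but need not maximize the probability of uniqueness.

*A continuous regressor.* Let $h=|b-x_j-zx_3|$, where $j$ is uniform on $\{1,2\}$, $z$ and $b$ are standard normal, and all three are independent. Here

$$G=\{(i_1,i_2)\in\mathbb Z^2:i_1+i_2\text{ is even}\}\times\mathbb R$$

is not discrete. Normalize $\nu$ to have mass one, so that $\det H=16$. The only nonzero rational subspaces of positive weight are the first two coordinate axes. Each has period one, $\det(H_L|L^\perp)=4$ and $\beta=v=1$. So $\hat S_n$ is a segment with limiting probability $1/2$ along all $n$.

*Transportation prices.* Let $N=m+1$, $x_N=0$, and

$$h(x,\xi)=\sum_{j\le m}c_jx_j+\max_{j\le N}(b_j-x_j),\qquad c_j>0,\quad\sum_{j\le m}c_j<1.$$

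The program $(\hat P_n)$ is dual to the problem of assigning $n$ items to $N$ sites with quotas $nc_j$, the last site receiving the remainder. Here $G=\mathbb Z^m$ and $\gamma=c$. The jumps are the incidence vectors of the edges of the complete graph on the sites, with the last coordinate deleted.

The distribution (2.5) therefore selects a spanning tree, with probability proportional to the product of the $\nu$-masses of its edges. The dual vector $w_j$ is, up to sign, the indicator of the set $I$ that edge $j$ separates from site $N$. By (2.6), $d_n$ is asymptotically distributed as the number of edges of this random tree for which $n\sum_{i\in I}c_i$ is an integer.

If the components of $b$ are exchangeable and $c_j=1/N$, the tree is uniform. With probability tending to one, the prices are then unique when $\gcd(n,N)=1$, and form a set of full dimension when $N\mid n$. When $\gcd(n,N)=2$, only an edge cutting the tree into equal halves can count. By Cayley's formula, the probability of nonuniqueness then tends to $2^{1-N}\binom N{N/2}$.
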